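\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\setS}{\mathcal{S}}
\newcommand{\setE}{\mathcal{E}}
\newcommand{\setC}{\mathcal{C}}
\newcommand{\setM}{\mathcal{M}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}

\title{Markov Search Game: An Exact Equilibrium Theory for Single-Class Traffic Assignment with Congestible Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drivers who look for parking or for passengers change one another's chance of success, so their state transitions depend on the flow. Such transitions violate the conditions of Markov population potential games, and equilibria are usually computed by heuristics. This paper develops an exact theory for \emph{Markov search games}. A single class of agents moves on an arbitrary network with separable congestion. A search on a link ends the trip with a probability that is nonincreasing in the number of searchers, while the number of successes is nondecreasing. We prove that the equilibrium costs form a complete lattice, so that one equilibrium is best for all origins at once. We then characterize uniqueness. A set of success laws gives unique equilibrium costs on every acyclic network if and only if all its members arise from Cobb--Douglas meeting along the link with one common elasticity. Hard capacities have this form, whereas the Erlang loss and exponential meeting laws do not. For every search game, a monotone label iteration finds a flow with exploitability at most $\varepsilon$. Its number of updates is polynomial in the network size, $1/\varepsilon$, and the ratio of the cost of quitting to the smallest link cost. Under Cobb--Douglas meeting, a polynomial bound also holds for multi-trip ride-hailing with a fixed positive turnover rate, given a nonnegative factorization of the origin--destination matrix of fixed rank.
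\end{abstract}

\section{Introduction}

Traffic assignment owes much of its practical success to the convex program of \citet{beckmann}, which shows that equilibrium costs are unique and leads to convergent algorithms. Such a program still exists when route choice is replaced by a Markov decision process (MDP), as long as congestion acts only on costs \citep{baillon,calderone}. In several applications, however, congestion acts on the transitions. A driver who enters a street parks there with a probability that depends on how many others try \citep{boyles}. A vacant taxi meets a passenger with a probability that depends on the number of vacant taxis nearby \citep{river}.

\citet{mppg} recently examined how far the potential approach extends to this setting. They obtain a Markov population potential game (MPPG) when the stage rewards have a symmetric Jacobian and each flow has zero aggregate marginal effect on the transition probabilities. They note that parking search and ride-hailing need not satisfy the second condition. Indeed, if each of $y$ searchers succeeds with probability $m(y)$, the condition reads $y\,m'(y)=0$, so it holds only when searchers do not compete. For the remaining games they bound the differences between the Q-values of the actions in use. This criterion ignores unused actions, and every deterministic policy meets it with zero error. Three basic questions about competitive search are thus left open: how the equilibria are related to one another, when their costs are unique, and whether one can be computed with a guarantee.

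In this paper, we answer the three questions for \emph{Markov search games}. One class of agents moves on a network with separable travel costs. On each link an agent may pass or search. A successful search ends the trip, and a failed one leads to the head of the link. The model covers parking search with many origins and one destination, and the cruising of vacant vehicles up to their next fare. Acyclic networks give finite-horizon games, and networks with cycles give stationary ones.

Our first result replaces the potential by an order structure. The equilibrium cost vectors form a complete lattice, whose least and greatest elements are nondecreasing in demand (Theorem~\ref{thm:lattice}). The two extremes can differ by an arbitrarily large factor, even with three links and constant travel costs.

Our main result identifies the search technologies that rule out this multiplicity. A set of success laws gives unique costs on every acyclic network \emph{if and only if} its members arise from Cobb--Douglas meeting along the link with a common elasticity $\kappa\in[0,1]$ (Theorem~\ref{thm:unique}). The endpoint $\kappa=1$ is the classical case of exogenous transitions, and $\kappa=0$ is the case of hard capacities. The proof tests flow conservation against the $\kappa$-th power of the difference between two cost vectors. At $\kappa=1$ this is the usual monotonicity argument.

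The order structure also gives an algorithm for every search game. It returns a feasible flow from which agents can gain at most $\varepsilon$ on average by any change of policy. Its number of updates is polynomial in the network size, $1/\varepsilon$, and the cost of quitting in units of the smallest link cost (Theorem~\ref{thm:algo}). Combining it with the inequality behind uniqueness, we obtain an approximation scheme for multi-trip ride-hailing. This extension assumes Cobb--Douglas meeting, driver turnover, and an origin--destination matrix given by a nonnegative factorization of fixed rank (Theorem~\ref{thm:multi}).

Section~\ref{sec:review} discusses earlier work and Section~\ref{sec:prelim} defines the game. Section~\ref{sec:main} states the results on structure, uniqueness and computation. Section~\ref{sec:connect} relates them to other Markovian models, Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes. Full proofs are in the appendices.

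\section{Related work}\label{sec:review}

\subsection{Markovian models of search}

\citet{boyles} formulate parking search equilibrium on a network as a variational inequality. They prove that network loading is well defined and compute equilibria by a convex combinations heuristic. \citet{pel} develop a stochastic route-based model. For taxis, \citet{yang} use a Cobb--Douglas meeting function at the zone level, and \citet{river} prove existence of equilibrium in an MDP routing game with flow-dependent meeting probabilities.

Two recent papers go beyond existence in special networks. \citet{gao} couple ride-hailing with road congestion and prove uniqueness and convergence of the total link masses on a single directed cycle. \citet{li} prove convergence of tie-broken best-response dynamics for three locations, where they also find an open set of instances with several equilibria. Their models include repeated trips with general destinations, which we treat only under a rank restriction. Our results, in turn, hold for networks of any size. We know of no earlier lattice theorem, characterization of uniqueness, or polynomial guarantee for network search equilibria.

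\subsection{Potential and monotone games}

Global results for mean field games usually rest on a potential, a contraction property, or the monotonicity condition of \citet{lasry}. Some structure is needed, because general finite-horizon mean field games are PPAD-complete \citep{yardim}. Proposition~\ref{prop:key} is a nonlinear form of the Lasry--Lions argument. Testing an equation against a monotone function of the difference of two solutions is a standard device for accretive operators \citep[e.g.,][]{brezis}. The new points are that it fits flow-dependent transitions and that it covers every set of laws for which uniqueness holds. Classifying the link functions that guarantee a property on all networks follows the approach of \citet{harks} to weighted congestion games.

\subsection{Substitutes and lattices}

Monotone iterations for nonlinear network equations go back at least to \citet{rheinboldt}, and our algorithm belongs to this tradition and to that of auction algorithms \citep{auction}. Order structures on equilibria are familiar from matching markets and supply chains \citep{demange,ostrovsky}. The closest result is that of \citet{galichon}, who show that equilibrium node prices form a sublattice in networks with nonlinear price relations and conserved flow. Lemma~\ref{lem:meet} verifies their property of unified gross substitutes for search games. Their theorem also needs a condition called nonreversingness, which holds when flow is conserved along links. It fails here (Section~\ref{sec:example}), so we argue with sub- and supersolutions instead.

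\section{Preliminaries}\label{sec:prelim}

\subsection{Markov search game}

The network has a set $\setS$ of $n$ states, a destination $\partial$, and a finite nonempty set $\setE$ of links $e=(s,s')$ with $s\in\setS$ and $s'\in\setS\cup\{\partial\}$. Parallel links, loops and cycles are allowed. A mass $\mu_s\ge0$ of agents starts at $s$, with total $|\mu|>0$. We write $[t]_+=\max\{t,0\}$.

An agent at $s$ may quit at cost $K$, for example by using a garage. Otherwise it selects an outgoing link $e$ and decides whether to \emph{pass} or to \emph{search}. Let $x_e$ be the total flow on $e$ and $y_e\in[0,x_e]$ the searching flow. Every user of the link pays $c_e(x_e)$. A searcher succeeds with probability $m_e(y_e)$, in which case it pays a terminal cost $w_e$, such as a walk or a fee, and leaves. All other users reach $s'$. The trip ends at $\partial$ without further cost.

\begin{definition}
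A \emph{success law} is a continuous nonincreasing function $m:[0,\infty)\to[0,1]$ such that $M(y)=y\,m(y)$ is nondecreasing. Its failure probability is $p=1-m$ and its overflow is $G(y)=y\,p(y)$.
\end{definition}

\noindent Both $M$ and $G$ are nondecreasing and they sum to $y$, so both are $1$-Lipschitz. A link with $m_e\equiv0$ is called a \emph{road}. The following assumption is part of the definition of a search game.

\begin{assumption}\label{ass}
Each $m_e$ is a success law, each $c_e$ is continuous and nondecreasing with $c_e(0)\ge1$, each $w_e$ is nonnegative, and $K\ge1$.
\end{assumption}

\noindent For positive travel costs, the bound $c_e(0)\ge1$ only fixes the unit. No differentiability is required.

\subsection{Equilibrium}

The outflow of a link and the excess at a state are
\begin{equation}\label{eq:excess}
o_e=x_e-M_e(y_e),\qquad g_s=\mu_s+\sum_{e\in\In(s)}o_e-\sum_{e\in\Out(s)}x_e .
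\end{equation}
A flow $(x,y)$ is \emph{feasible} if $g\ge0$. Then $g_s$ is the mass that quits at $s$, and the total cost is
\begin{equation}
J(x,y)=\sum_e\big[x_ec_e(x_e)+M_e(y_e)w_e\big]+K\sum_sg_s .
\end{equation}
Against a given flow, an agent solves an MDP whose Bellman equation is
\begin{equation}\label{eq:bellman0}
W_s=\min\Big\{K,\ \min_{e=(s,s')}\big(c_e(x_e)+W_{s'}-m_e(y_e)[W_{s'}-w_e]_+\big)\Big\},\qquad W_\partial=0 .
\end{equation}
Quitting terminates, and any stationary policy that may never terminate has infinite cost from some state. In such a finite stochastic shortest path problem, the optimal cost $W$ is the only solution of the Bellman equation, and value iteration converges to it from any start \citep{ssp}. Hence any vector satisfying \eqref{eq:bellman0} with ``$\le$'' is at most $W$. Note that $1\le W_s\le K$.

\begin{definition}\label{def:equ}
A feasible flow is an \emph{equilibrium} if every action with positive flow is optimal in this MDP. Its \emph{cost vector} is $W$. A feasible flow is an \emph{$\varepsilon$-equilibrium} if its exploitability $J(x,y)-\sum_s\mu_sW_s$ is at most $\varepsilon$.
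\end{definition}

\noindent Exploitability accounts for all deviations, including those to unused actions.

To analyze equilibria, we separate the conditions on links from those at states. Define
\begin{equation}
Q_e(x,b)=c_e(x)+b-m_e(x)[b-w_e]_+,\qquad
\Theta_e(b)=\begin{cases}\{0\},&b<w_e,\\ [0,1],&b=w_e,\\ \{1\},&b>w_e.\end{cases}
\end{equation}
Here $b$ is the cost of continuing from the head of the link, and $\Theta_e(b)$ lists the admissible fractions of searchers. The function $Q_e$ is continuous and nondecreasing in both arguments. Its slope in $b$ is $1$ below $w_e$ and $p_e(x)$ above $w_e$.

\begin{definition}\label{def:triple}
Let $V\in[0,K]^{\setS}$ be a vector of \emph{labels}, with $V_\partial=0$, and let $x\ge0$. The triple $(V,x,\theta)$ is \emph{consistent} if, for every link $e=(s,s')$, we have $\theta_e\in\Theta_e(V_{s'})$ and
\begin{equation}\label{eq:link}
V_s\le Q_e(x_e,V_{s'}),\quad\text{with equality if }x_e>0 .
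\end{equation}
Its outflows and excesses are given by \eqref{eq:excess} with $y_e=\theta_ex_e$. A consistent triple is a \emph{subsolution} if $g\ge0$, a \emph{supersolution} if $g_s\le0$ whenever $V_s<K$, and a \emph{solution} if it is both. It is \emph{tight} if
\begin{equation}\label{eq:bellman}
V_s=\min\Big\{K,\ \min_{e=(s,s')}Q_e(x_e,V_{s'})\Big\}\qquad\forall s\in\setS .
\end{equation}
\end{definition}

\noindent We apply the same terms to the labels of such triples.

\begin{lemma}\label{lem:normal}
The equilibrium cost vectors are exactly the labels of tight solutions.
\end{lemma}

\begin{proof}
In a consistent triple, every action used on $e$ costs $Q_e(x_e,V_{s'})$, and neither action costs less. A tight solution is therefore an equilibrium with $W=V$. Conversely, take an equilibrium. If $W_{s'}>w_e$ and $y_e<x_e$, then passing is optimal, so $m_e(y_e)=m_e(x_e)=0$, and we reset $y_e=x_e$. If $W_{s'}<w_e$ and $y_e>0$, then searching is optimal, so $m_e(y_e)=0$, and we reset $y_e=0$. Neither change affects $W$, $x$ or $o$, and the result is a tight solution.
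\end{proof}

Two facts are used repeatedly. First, the outflow $x-M_e(\theta x)=(1-\theta)x+G_e(\theta x)$ is nondecreasing and $1$-Lipschitz in $x$, and nonincreasing in $\theta$. Second, $\theta_e\in\Theta_e(V_{s'})$ implies
\begin{equation}\label{eq:linkaccount}
x_eQ_e(x_e,V_{s'})=x_ec_e(x_e)+M_e(y_e)w_e+o_eV_{s'} .
\end{equation}
In a consistent triple the left side equals $x_eV_s$, and summing over links gives
\begin{equation}\label{eq:account}
\sum_s\mu_sV_s=\sum_e\big[x_ec_e(x_e)+M_e(y_e)w_e\big]+\sum_sg_sV_s .
\end{equation}
In particular, every subsolution satisfies $\sum_ex_e\le B:=K|\mu|$.

\section{Equilibria of Markov search games}\label{sec:main}

\subsection{Lattice structure and extremal problems}

Raising the label of a state sends more flow along its outgoing links and admits less along its incoming links. Both changes weakly raise the excess at neighboring states, whatever the success laws are. This observation leads to the first theorem.

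\begin{theorem}\label{thm:lattice}
In every Markov search game, the equilibrium cost vectors form a nonempty complete lattice under the componentwise order. Its least element $V^{\min}$ and its greatest element $V^{\max}$ are nondecreasing in $\mu$. They are the unique optimal labels of, respectively,
\begin{equation}\label{eq:extremal}
\min\Big\{\sum_sV_s:\ V\text{ is a tight supersolution}\Big\},\qquad
\max\Big\{\sum_sV_s:\ V\text{ is a subsolution}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Subsolutions are closed under maxima and supersolutions under minima, and a solution lies between any ordered pair of them. See Appendix~\ref{app:lattice}.
\end{proof}

\noindent Thus drivers from all origins agree on which equilibrium is best. The problems in \eqref{eq:extremal} need not be convex.

\subsection{Necessary and sufficient condition for uniqueness}

Suppose that meetings occur continuously along a link, at a rate proportional to the $\kappa$-th power of the flow that is still searching. This is a Cobb--Douglas meeting process with elasticity $\kappa$. The remaining flow satisfies $\mathrm{d}y/\mathrm{d}\ell=-a(\ell)y^\kappa$ until it vanishes, where $a(\ell)$ reflects the local supply of spaces or passengers. Integration gives the following laws.

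\begin{definition}
For $\kappa\in[0,1)$, the \emph{Cobb--Douglas class} $\setC_\kappa$ consists of the success laws with overflow
\begin{equation}\label{eq:CD}
G(y)=\big[y^{1-\kappa}-d^{1-\kappa}\big]_+^{1/(1-\kappa)},\qquad d\in[0,\infty].
\end{equation}
The class $\setC_1$ consists of the constant laws.
\end{definition}

\noindent Every class contains the road law $0$. The class $\setC_0$ describes hard capacities, $M(y)=\min\{y,d\}$.

\begin{theorem}\label{thm:unique}
For any set $\setM$ of success laws, the following statements are equivalent.
\begin{enumerate}
\item[(i)] Every acyclic search game with laws in $\setM\cup\{0\}$ has a unique equilibrium cost vector.
\item[(ii)] Every such game with constant travel costs has a unique equilibrium cost vector.
\item[(iii)] $\setM\subseteq\setC_\kappa$ for some $\kappa\in[0,1]$.
\end{enumerate}
If (iii) holds with $\kappa>0$, the cost vector is also unique on every network with cycles.
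\end{theorem}

\begin{proof}
Sufficiency follows from Proposition~\ref{prop:key} below. For necessity, we construct two equilibria on a network with two parallel routes. See Appendices~\ref{app:suff} and~\ref{app:nec}.
\end{proof}

The condition has a simple explanation. A change in the downstream cost travels back through a searched link with factor $p(y)$, while a change in flow travels forward with factor $G'(y)$. The MPPG condition requires these factors to be equal. Uniqueness requires only that they never rank two routes in opposite orders. Both factors multiply along routes, and this forces $G'=p^\kappa$, an equation whose solutions are the Cobb--Douglas laws. The same relation gives the following inequality, which takes the place of convexity.

\begin{proposition}\label{prop:key}
Suppose that all laws belong to $\setC_\kappa$. Put $\psi(t)=t^\kappa$ for $t>0$ and $\psi(0)=0$. Let $(V,x,\theta)$ and $(\tilde V,\tilde x,\tilde\theta)$ be consistent triples with $\delta=\tilde V-V\ge0$. For $e=(s,s')$ define
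\[
\sigma_e=Q_e(\tilde x_e,\tilde V_{s'})-Q_e(\tilde x_e,V_{s'})\in[0,\delta_{s'}],\qquad
T_e=(\tilde x_e-x_e)\big(\psi(\delta_s)-\psi(\sigma_e)\big).
\]
Then $T_e\ge0$ for every link, and
\begin{equation}\label{eq:key}
\sum_eT_e\le\sum_s\psi(\delta_s)\,(g_s-\tilde g_s).
\end{equation}
\end{proposition}

\noindent The proof is in Appendix~\ref{app:suff}. Every nonconstant Cobb--Douglas law equals $1$ for small flows, so Theorem~\ref{thm:unique} has the following consequence.

\begin{corollary}\label{cor:erlang}
Let $m$ be a nonconstant success law with $m(y)<1$ for all $y>0$. Some acyclic search game with constant travel costs, made of roads and links with law $m$, has two equilibria with different costs.
\end{corollary}

\noindent This applies to the Erlang loss law of a lot with any fixed number of spaces, and to the exponential meeting law $m(y)=1-e^{-d/y}$.

\begin{remark}
Acyclicity cannot be dropped when $\kappa=0$. Take one state with $\mu=1$ and one loop with $c=1$, $w=0$ and capacity $1$. Every circulating flow $x\in[1,K]$ is an equilibrium, with cost $x$. It also matters that meetings occur along the link. For $0<\kappa<1$, the one-shot formula $M(y)=\min\{y,y^\kappa\}$ belongs to none of the classes, because $G'\to1-\kappa$ while $p\to0$ as $y\downarrow1$.
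\end{remark}

\subsection{Solution algorithm}

Call a game \emph{$\eta$-strict}, for $0<\eta\le1$, if $c_e(x)-\eta x$ is nondecreasing on every link. Condition \eqref{eq:link} then determines the flow as a function $x_e=X_e(V_s,V_{s'})$. This function is nondecreasing in $V_s$, nonincreasing in $V_{s'}$, and $(1/\eta)$-Lipschitz in each of $V_s$, $V_{s'}$ and $w_e$.

Algorithm~\ref{alg} raises labels wherever too much flow remains unassigned. We measure its work in updates. Each update solves at most one scalar monotone equation per adjacent link, and we treat these scalar solutions as exact.

\begin{algorithm}[h]
\caption{Monotone label iteration for an $\eta$-strict game}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} tolerance $\zeta>0$.
\State Set $V_s=1$ for all $s\in\setS$, and $\theta_e=\min\Theta_e(V_{s'})$ for all $e=(s,s')$.
\State Maintain $x_e=X_e(V_s,V_{s'})$ and the excess $g$ throughout.
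\While{some state $s$ has $V_s<K$ and $g_s>\zeta$}
\If{some $e\in\In(s)$ has $w_e=V_s$ and $\theta_e<1$}
\State $\theta_e\leftarrow\min\{1,\ \theta_e+\zeta/B\}$
\Else
\State $V_s\leftarrow\min\big(\{V_s+\eta\zeta/|\setE|,\ K\}\cup\{w_e:e\in\In(s),\ w_e>V_s\}\big)$
\EndIf
\EndWhile
\State \textbf{Output:} the triple $(V,x,\theta)$ and the flow $(x,\theta x)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algo}
Let $|\mu|=1$ and $0<\varepsilon\le1$.
\begin{enumerate}
\item[(a)] For any search game, run Algorithm~\ref{alg} with travel costs $c_e(x)+\eta x$, where $\eta=\varepsilon/(2K^2)$, and with $\zeta=\varepsilon/(2nK)$. It returns an $\varepsilon$-equilibrium of the original game after $O(n^2|\setE|K^4/\varepsilon^2)$ updates.
\item[(b)] If the game is already $\eta$-strict, run it with the original costs and $\zeta=\varepsilon/(nK)$. After $O(n^2|\setE|K^2/(\eta\varepsilon))$ updates it returns an $\varepsilon$-equilibrium whose total cost is at most that of the best equilibrium plus $\varepsilon$. The output labels satisfy $V\le V^{\min}$, and $V_s\to V_s^{\min}$ as $\varepsilon\to0$ at every state with $\mu_s>0$.
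\end{enumerate}
\end{theorem}

\begin{proof}
Every iterate is a subsolution, and \eqref{eq:account} converts the remaining excess into a bound on exploitability. See Appendix~\ref{app:algo}.
\end{proof}

\section{Connection to other Markovian traffic equilibrium models}\label{sec:connect}

\subsection{Potential games, parking and cruising}

When the states are location--time pairs, a search game is a finite-horizon Markov population game in the sense of \citet{mppg}, with rewards equal to negative costs and an absorbing state for finished agents. For smooth data, the expected stage costs $c_e(x_e)$ and $c_e(x_e)+m_e(y_e)w_e$ satisfy their symmetry condition. Their transition condition fails wherever $y_em_e'(y_e)\ne0$. Theorems~\ref{thm:lattice}--\ref{thm:algo} place no bound on this violation.

With $w_e$ as a walking cost, we obtain a single-destination parking model of the kind studied by \citet{boyles}. With $w_e$ equal to a constant minus the expected fare, we obtain the cruising problem of drivers who each seek one trip. The same constant is added to every other way of leaving, which changes no incentive.

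\subsection{Multi-trip ride-hailing}

We now let drivers return to the market. A driver who succeeds on a link with head $s'\in\setS$ pays $w_e$ and then resumes at state $s''$ with probability
\begin{equation}\label{eq:OD}
\Gamma(s',s'')=\sum_{j=1}^r\gamma_{s'j}\,\nu^j_{s''},\qquad \gamma_{s'j}\ge0,\qquad \sum_{j}\gamma_{s'j}\le\gamma<1 .
\end{equation}
Here $\nu^1,\dots,\nu^r$ are given distributions on $\setS$, such as the drop-off patterns of $r$ districts. With the remaining probability the driver leaves, and we set $\gamma_{\partial j}=0$. Occupied trips are summarized by $w_e$ and $\Gamma$ and do not enter the link flows.

Definition~\ref{def:equ} carries over with two changes. Returning drivers are added to the excess \eqref{eq:excess}, and $w_e$ is replaced by $w_e+\sum_{s''}\Gamma(s',s'')W_{s''}$ in \eqref{eq:bellman0}. We claim neither a lattice nor uniqueness for this model, but its equilibria can still be approximated.

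\begin{theorem}\label{thm:multi}
Consider a multi-trip game with $|\mu|=1$, return probabilities \eqref{eq:OD}, and all laws in one class $\setC_\kappa$, $\kappa\in[0,1]$. For $0<\varepsilon\le1$, an $\varepsilon$-equilibrium can be computed with
\[
\left(\frac{2rn|\setE|K}{(1-\gamma)\,\varepsilon}\right)^{O(r)}
\]
updates of Algorithm~\ref{alg} in total. The network may contain cycles.
\end{theorem}

\begin{proof}
Fixing the $r$ return flows and the $r$ continuation costs leaves a single-trip game. After a small regularization, Proposition~\ref{prop:key} shows that its solution depends on these $2r$ numbers with a polynomial Lipschitz constant, so a grid search suffices. See Appendix~\ref{app:multi}.
\end{proof}

\section{An analytical example}\label{sec:example}

Take states $s_0,s_1,s_2$, demand $6$ at $s_0$, zero terminal costs, and $K\ge4$. Links 1 and 2 run from $s_0$ to $s_1$, and link 3 runs from $s_1$ to $s_2$. Drivers who reach $s_2$ must quit. The data are
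\[
c_1=\tfrac32,\quad M_1(y)=\min\{y,4\};\qquad c_2=1,\quad M_2(y)=\tfrac y2;\qquad c_3=1,\quad M_3(y)=\min\{y,1\}.
\]
Substitution shows that both rows of Table~\ref{tab} are equilibria in which everybody searches.

\begin{table}[h]
\centering
\caption{Two equilibria of the same game.}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & $(x_1,x_2,x_3)$ & $V_{s_1}$ & $Q_1=V_{s_0}$ & $Q_2$\\
\midrule
Uncongested & $(4,2,1)$ & $1$ & $3/2$ & $3/2$\\
Congested & $(6,0,2)$ & $1+K/2$ & $(11+K)/6$ & $(6+K)/4$\\
\bottomrule
\end{tabular}
\end{table}

The ratio of the two origin costs is $(11+K)/9$, which is unbounded. When link 3 is crowded, drivers prefer link 1 because its failure probability is smaller. Yet each additional user of link 1 sends one whole driver downstream, against one half for link 2, so the crowding sustains itself. Each law is Cobb--Douglas, but the elasticities differ.

With demand $11/2$, the flow $(11/2,0,3/2)$ is again an equilibrium, with $V_{s_1}=1+K/3$. Its labels dominate those of the uncongested equilibrium at demand $6$, and they are not a solution at that demand. Hence the monotonicity in Theorem~\ref{thm:lattice} does not extend to arbitrary pairs of equilibria, and the nonreversingness condition of \citet{galichon} fails.

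\section{Conclusions}\label{sec:conclusion}

Competitive search violates the transition condition of Markov population potential games, but it has an exact theory based on order. Every Markov search game has a best and a worst equilibrium, and a monotone iteration computes approximate equilibria with a global guarantee. Costs are unique on all acyclic networks precisely when the success laws are Cobb--Douglas with a common elasticity. The choice of an availability or meeting function can therefore decide whether a model makes a single prediction.

The results concern one class of agents, separable link effects, and deterministic movement after a failed search. They do not cover several destinations, logit choice, or ride-hailing with an unrestricted origin--destination matrix. The bounds are polynomial in $K$ and $1/\varepsilon$, and we do not know whether they can be made polynomial in their logarithms, even for hard capacities. It also remains open whether day-to-day adjustment of flows converges under Cobb--Douglas meeting.

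\newpage
\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:lattice}}\label{app:lattice}

We omit the index $e$ when a single link is under discussion. The symbols $\wedge$ and $\vee$ denote componentwise minimum and maximum.

\begin{lemma}\label{lem:meet}
Let $(V^i,x^i,\theta^i)$, $i=1,2$, be consistent. There are a consistent triple with labels $V=V^1\wedge V^2$ and indices $i(s)\in\{1,2\}$ such that $V_s=V_s^{i(s)}$ and $g_s\le g_s^{i(s)}$ for all $s$. The same holds for $V=V^1\vee V^2$, with $g_s\ge g_s^{i(s)}$.
\end{lemma}

\begin{proof}
\emph{Minimum.} Put $i(s)=1$ if $V^1_s<V^2_s$ and $i(s)=2$ otherwise, including at $\partial$. For a link $(s,s')$ write $i=i(s)$, $j=i(s')$ and $b=V^j_{s'}$. It suffices to choose consistent $x,\theta$ with $x\ge x^i$ and $o\le o^j$. If $i=j$, copy the data of triple $i$. Otherwise $V^i_s\le V^j_s$ and $b\le V^i_{s'}$, and at least one of these inequalities is strict.

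Suppose $x^i\le x^j$. We have $Q(x^j,b)\ge V^j_s\ge V^i_s$. If $x^i>0$, we also have $Q(x^i,b)\le Q(x^i,V^i_{s'})=V^i_s$. The smallest $x\in[x^i,x^j]$ with $Q(x,b)\ge V^i_s$ therefore satisfies \eqref{eq:link}. With $\theta=\theta^j$ it gives $o\le o^j$.

Suppose $x^i>x^j$. Then
\[
V^i_s=Q(x^i,V^i_{s'})\ge Q(x^i,b)\ge Q(x^j,b)\ge V^j_s\ge V^i_s ,
\]
so equality holds throughout. Hence $b<V^i_{s'}$, and $Q(x^i,\cdot)$ is constant on $[b,V^i_{s'}]$. This forces $b\ge w$ and $p(x^i)=0$. The choice $x=x^i$, $\theta=1$ is then consistent and has $o=0$.

\emph{Maximum.} Put $i(s)=1$ if $V^1_s>V^2_s$ and $i(s)=2$ otherwise, and define $i,j,b$ as before. We now need $x\le x^i$ and $o\ge o^j$, and again only $i\ne j$ requires an argument. Here $V^i_s\ge V^j_s$ and $b\ge V^i_{s'}$, with at least one inequality strict.

Suppose $x^j\le x^i$. Then $Q(x^i,b)\ge V^i_s$, and $Q(x^j,b)=V^j_s\le V^i_s$ if $x^j>0$. Take the smallest $x\in[x^j,x^i]$ with $Q(x,b)\ge V^i_s$, and $\theta=\theta^j$.

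Suppose $x^j>x^i$. Then
\[
V^j_s=Q(x^j,b)\ge Q(x^j,V^i_{s'})\ge Q(x^i,V^i_{s'})\ge V^i_s\ge V^j_s .
\]
As before, this forces $b>V^i_{s'}\ge w$ and $p(x^j)=0$, so $o^j=0$. Moreover, $Q(x^i,b)$ lies between two terms of the chain and thus equals $V^i_s$. Take $x=x^i$ and $\theta=1$.
\end{proof}

In particular, supersolutions are closed under $\wedge$ and subsolutions under $\vee$.

\begin{lemma}\label{lem:sandwich}
Let $(\underline V,\underline x,\underline\theta)$ be a subsolution. There is a solution with $V\ge\underline V$. If $(\overline V,\overline x,\overline\theta)$ is a supersolution with $\overline V\ge\underline V$, there is a solution with $\underline V\le V\le\overline V$.
\end{lemma}

\begin{proof}
We prove the second statement first. Labels need not determine flows, so we enlarge the label space to control ties at its boundary. Fix $H>\max\{B,\max_e\overline x_e\}$. For $u\in[-1,2]^{\setS}$ put
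\[
V_s=\underline V_s+\min\{1,[u_s]_+\}(\overline V_s-\underline V_s),\qquad \alpha_s=[u_s-1]_+,\qquad\beta_s=[-u_s]_+ ,
\]
and $\alpha_\partial=\beta_\partial=0$. Thus $\alpha_s\beta_s=0$. Also $\alpha_s>0$ implies $V_s=\overline V_s$, and $\beta_s>0$ implies $V_s=\underline V_s$. For a link $(s,s')$ define
\begin{gather*}
I=\operatorname*{arg\,min}_{x\in[0,H]}\int_0^x\big(Q(t,V_{s'})-V_s\big)\,\mathrm{d}t,\\
L=\max\{\alpha_s\overline x,\ \beta_{s'}\underline x\},\qquad
U=\min\{H-\alpha_{s'}(H-\overline x),\ H-\beta_s(H-\underline x)\}.
\end{gather*}
The integrand is nondecreasing, so $I$ is a compact interval. For $t\in[0,H]$, the inequality $Q(t,V_{s'})\le V_s$ implies $\max I\ge t$, and $Q(t,V_{s'})\ge V_s$ implies $\min I\le t$.

We claim that $I\cap[L,U]\ne\emptyset$. First, $\alpha_s\overline x\le\overline x$ is at most the first term of $U$, and if $\alpha_s>0$ the second term is $H$. The same reasoning applies to $\beta_{s'}\underline x$ with the two terms exchanged, so $L\le U$. Next, consistency of the two given triples yields
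\[
\begin{array}{ll}
Q(\overline x,V_{s'})\le V_s\ \text{ if }\alpha_s\overline x>0,\qquad & Q(\underline x,V_{s'})\le V_s\ \text{ if }\beta_{s'}\underline x>0,\\[2pt]
Q(\overline x,V_{s'})\ge V_s\ \text{ if }\alpha_{s'}>0, & Q(\underline x,V_{s'})\ge V_s\ \text{ if }\beta_s>0 .
\end{array}
\]
The first row gives $L\le\max I$ and the second gives $\min I\le U$. This proves the claim.

On $[-1,2]^{\setS}\times[0,H]^{\setE}\times[0,1]^{\setE}$, consider the correspondence that assigns to $(u,x,\theta)$ the following components:
\begin{itemize}
\item for $u_s$, the projection of $u_s+g_s$ on $[-1,2]$, with $g$ computed from $(x,\theta x)$;
\item for $x_e$, the interval $I_e\cap[L_e,U_e]$;
\item for $\theta_e$, the set $\alpha_{s'}\overline\theta_e+\beta_{s'}\underline\theta_e+(1-\alpha_{s'}-\beta_{s'})\Theta_e(V_{s'})$, which is contained in $\Theta_e(V_{s'})$.
\end{itemize}
It has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point.

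If $g_s<0$ at this point, then $u_s=-1$ and $\beta_s=1$. Outgoing links then have $x\le\underline x$, and incoming links have $x\ge\underline x$ and $\theta=\underline\theta$. Hence $g_s\ge\underline g_s\ge0$, a contradiction. If $g_s>0$, then $u_s=2$, and the symmetric argument gives $\overline g_s\ge g_s>0$. Therefore $V_s=\overline V_s=K$.

It remains to check \eqref{eq:link}. From $x_e\in I_e$ we get $x_eQ_e(x_e,V_{s'})\le x_eV_s$. Summing over links, and using \eqref{eq:linkaccount} and $g\ge0$, gives $\sum_ex_e\le B<H$. The upper bound in the definition of $I_e$ is thus slack, and the optimality condition for $x_e\in I_e$ is \eqref{eq:link}.

For the first statement, repeat the argument with $\overline V_s=K$ and $\alpha_s=0$ for all $s\in\setS$, and with any $H>B$. Then $g_s>0$ gives $u_s=2$ and $V_s=K$ directly.
\end{proof}

A solution can fail to be tight at states that nobody visits. The next lemma repairs this.

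\begin{lemma}\label{lem:closure}
For every solution $V$ there is a tight solution $\hat V\ge V$ with $\hat V_s=V_s$ whenever $\mu_s>0$. Moreover, $\hat V\le\tilde V$ for every tight consistent triple with labels $\tilde V\ge V$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of states with $V_s<K$ and no outgoing flow. Equation \eqref{eq:bellman} already holds outside $Z$. For $s\in Z$ we have $g_s=0$, so $\mu_s=0$ and every incoming link has zero outflow. A used link entering $Z$ therefore has $\theta=1$ and $p(x)=0$. Its cost $Q$ does not change when the label of its head rises, and $\theta=1$ remains admissible.

Keep $x$ fixed and iterate the right side of \eqref{eq:bellman}, starting from $V$. The iterates increase to a fixed point $\hat V\le K$. By induction, neither the labels outside $Z$ nor the costs of used links change. After choosing admissible $\theta$ on unused links, we obtain a tight solution with the same excess.

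Finally, suppose an iterate is at most $\tilde V$. For $s\in Z$, its next value is at most $\min\{K,\min_{e=(s,s')}Q_e(0,\tilde V_{s'})\}\le\tilde V_s$. The other labels do not move. Hence $\hat V\le\tilde V$ by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
The subsolution triples form a compact set, since their flows are bounded by $B$ and their defining conditions are closed. The same is true of solutions. The zero triple is a subsolution.

Fix a subsolution $\underline V$. By Lemma~\ref{lem:sandwich} and compactness, some solution $V^0$ minimizes $\sum_sV_s$ among solutions above $\underline V$. If $V$ is another solution above $\underline V$, then $V\wedge V^0$ is a supersolution. Lemma~\ref{lem:sandwich} gives a solution between $\underline V$ and $V\wedge V^0$, which must equal $V^0$. Thus $V^0\le V$. By Lemmas~\ref{lem:normal} and~\ref{lem:closure}, $\hat V^0$ is the least equilibrium cost vector above $\underline V$. The choice $\underline V=0$ gives $V^{\min}$.

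The componentwise supremum of a nonempty family of subsolutions is a limit of finite maxima, so it is a subsolution. Hence every nonempty family of equilibrium cost vectors has a least upper bound among such vectors. Together with the existence of $V^{\min}$, this shows that they form a complete lattice.

Every subsolution lies below an equilibrium, and thus below $V^{\max}$. Every tight supersolution lies above a solution by Lemma~\ref{lem:sandwich}, and thus above $V^{\min}$ by Lemma~\ref{lem:closure}. This proves the statement about \eqref{eq:extremal}. Finally, an equilibrium remains a subsolution when demand rises and a tight supersolution when demand falls. So $V^{\max}$ and $V^{\min}$ are nondecreasing in $\mu$.
\end{proof}

\section{Proof of Proposition~\ref{prop:key} and sufficiency in Theorem~\ref{thm:unique}}\label{app:suff}

The function $\psi$ is nondecreasing and multiplicative, and $\lambda\le\psi(\lambda)\le1$ for $\lambda\in[0,1]$. For a law in $\setC_\kappa$, differentiation gives $G'=\psi(p)$ except possibly at $y=d$. Since $p$ is nondecreasing, $G$ is convex and
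\begin{equation}\label{eq:tangent}
G(x)-G(\tilde x)\ge\psi\big(p(\tilde x)\big)(x-\tilde x)\qquad\forall x,\tilde x\ge0 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Fix a link $(s,s')$ and write $b=V_{s'}$, $\tilde b=\tilde V_{s'}$. If $\tilde x>x$, then $\tilde V_s=Q(\tilde x,\tilde b)$ and $V_s\le Q(\tilde x,b)$, so $\delta_s\ge\sigma$. If $\tilde x<x$, then $V_s=Q(x,b)\ge Q(\tilde x,b)$ and $\tilde V_s\le Q(\tilde x,\tilde b)$, so $\delta_s\le\sigma$. Hence $T\ge0$.

Suppose $\delta_{s'}>0$ and put $\lambda=\sigma/\delta_{s'}$. This is the average slope of $Q(\tilde x,\cdot)$ on $[b,\tilde b]$, so $p(\tilde x)\le\lambda\le1$. We claim that
\begin{equation}\label{eq:outflow}
o-\tilde o\ge\psi(\lambda)(x-\tilde x).
\end{equation}
If $b\ge w$, then $\tilde b>w$, so $\lambda=p(\tilde x)$ and $\tilde o=G(\tilde x)$. Since $o\ge G(x)$, the claim follows from \eqref{eq:tangent}. If $b<w$, then $o=x\ge\psi(\lambda)x$, and it suffices to show $\tilde o\le\psi(\lambda)\tilde x$. For $\tilde b\le w$ this holds because $\lambda=1$. For $\tilde b>w$ it holds because $\tilde o=p(\tilde x)\tilde x\le\lambda\tilde x$.

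Multiplying \eqref{eq:outflow} by $\psi(\delta_{s'})$ gives $(\tilde o-o)\psi(\delta_{s'})\le(\tilde x-x)\psi(\sigma)$. This is also true when $\delta_{s'}=0$, since both sides then vanish. By \eqref{eq:excess},
\[
\sum_s\psi(\delta_s)(g_s-\tilde g_s)
=\sum_{e=(s,s')}\big[(\tilde x_e-x_e)\psi(\delta_s)-(\tilde o_e-o_e)\psi(\delta_{s'})\big]\ge\sum_eT_e .\qedhere
\]
\end{proof}

\begin{proof}[Proof of sufficiency]
Assume (iii). Apply the proposition to tight solutions with $V=V^{\min}$ and $\tilde V=V^{\max}$. If $\delta_s>0$, then $V_s<K$ and $g_s=0\le\tilde g_s$. The right side of \eqref{eq:key} is therefore nonpositive, so $T_e=0$ on every link.

Let $\delta_s>0$. By tightness, some link $e=(s,s')$ has $V_s=Q_e(x_e,V_{s'})$. If $\tilde x_e\le x_e$, monotonicity of $Q_e$ gives $\delta_s\le\sigma_e$. If $\tilde x_e>x_e$, then $T_e=0$ gives $\psi(\delta_s)=\psi(\sigma_e)$. In both cases
\begin{equation}\label{eq:propagate}
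0<\psi(\delta_s)\le\psi(\sigma_e)\le\psi(\delta_{s'}).
\end{equation}
Thus every state with $\delta>0$ has a successor with $\delta>0$. This is impossible in an acyclic network, which proves (i).

Now allow cycles and let $\kappa>0$, so that $\psi$ is strictly increasing. Suppose $\delta\ne0$. Among the states that maximize $\delta$, choose $s$ with the smallest $V_s$, and take $e$ as above. By \eqref{eq:propagate}, $\delta_s=\sigma_e=\delta_{s'}$. The function $Q_e(\tilde x_e,\cdot)$ thus has slope $1$ on $[V_{s'},\tilde V_{s'}]$. Either $\tilde V_{s'}\le w_e$ or $m_e(\tilde x_e)=0$, and in $\setC_\kappa$ the latter implies $m_e\equiv0$. In both cases $V_s=c_e(x_e)+V_{s'}>V_{s'}$. Since $s'$ also maximizes $\delta$, this contradicts the choice of $s$.
\end{proof}

\section{Proof of necessity in Theorem~\ref{thm:unique}}\label{app:nec}

Statement (i) implies (ii), so it remains to derive (iii) from (ii). An \emph{operating point} is a pair of a law in $\setM$ and a flow $y>0$ at which $p(y)>0$ and $G$ is differentiable. At such a point $G'=p+yp'$, so $0<p\le G'\le1$. Let $\Lambda\subset\mathbb R^2$ be the set of vectors $(\log p(y),\log G'(y))$ over all operating points.

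\paragraph{Case 1: $\Lambda$ does not span $\mathbb R^2$.}
Since $\log p\le\log G'\le0$, there is one $\kappa\in[0,1]$ with $G'=p^\kappa$ at all operating points. Fix a law. The set $\{y>0:p(y)>0\}$ is an interval $(d,\infty)$ with $d\in[0,\infty]$. If it is empty, then $m\equiv1$, which lies in every class. Otherwise $G'=(G/y)^\kappa$ almost everywhere on it, because $G$ is Lipschitz.

If $\kappa<1$, the locally Lipschitz function $G^{1-\kappa}-y^{1-\kappa}$ has zero derivative almost everywhere on $(d,\infty)$ and is therefore constant. Since $G(d)=0$, we obtain \eqref{eq:CD}. If $\kappa=1$, the same argument shows that $p$ is constant on $(d,\infty)$, and continuity forces $d=0$. Thus (iii) holds.

\paragraph{Case 2: $\Lambda$ spans $\mathbb R^2$.}
We construct a game that violates (ii). The integer combinations of two independent vectors meet every nonempty open cone, and in particular the cone $\{(a,b):a>0>b\}$. Separating the positive and negative coefficients gives two finite lists of operating points, with repetitions allowed, such that
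\begin{equation}\label{eq:reverse}
P_1>P_2,\qquad R_1<R_2 .
\end{equation}
Here $P_k$ and $R_k$ are the products of $p$ and of $G'$ over list $k$. Both lists are nonempty because all factors are at most $1$. Some listed point $(m_*,y_*)$ has $p_*'(y_*)>0$, since otherwise $R_k=P_k$ for both lists.

\emph{The two routes.} Sort each list so that its flows satisfy $y_1\le y_2\le\cdots$. Build a route from an origin $s_0$ to a junction $s_1$ with one link for each entry. The two routes share only their endpoints. Give $s_0$ the sum of the two first flows as its demand. Give the state between links $i$ and $i+1$ of a route the demand $y_{i+1}-G_i(y_i)\ge0$. If everybody searches and the origin splits its demand accordingly, each link carries its listed flow. Call this the reference flow.

Now shift a mass $\xi$ at the origin from route 1 to route 2, and propagate the change. Let $p^\xi_e$ be the resulting failure probabilities, $P_k^\xi$ their products, and $F(\xi)$ the flow reaching $s_1$. The chain rule gives $F'(0)=R_2-R_1>0$. It also shows that every link flow changes at a nonzero rate. Fix $\xi>0$ so small that all flows and failure probabilities stay positive, that $F(\xi)>F(0)$ and $P_1^\xi>P_2^\xi$, and that $p^\xi_e\ne p^0_e$ on a link of the point $(m_*,y_*)$. By monotonicity, $p^\xi_e\le p^0_e$ on route 1 and $p^\xi_e\ge p^0_e$ on route 2.

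\emph{The change in costs.} Along each route consider the recursion
\begin{equation}\label{eq:recursion}
\delta_s=p^\xi_e\,\delta_{s'}+p^\xi_e-p^0_e,\qquad e=(s,s').
\end{equation}
At the origin it gives $P_1^\xi\delta_{s_1}-a_1$ along route 1 and $P_2^\xi\delta_{s_1}+a_2$ along route 2, where $a_1,a_2\ge0$ and $a_1+a_2>0$. These values agree for
\[
\delta_{s_1}=\frac{a_1+a_2}{P_1^\xi-P_2^\xi}>0 .
\]
This choice defines $\delta$ on both routes. Since $1+\delta_s\ge p^\xi_e(1+\delta_{s'})$, we have $1+\delta_s>0$ at all their states.

\emph{The final part of the network.} Choose an integer $N$ with $Ny_*\ge F(0)$, and give $s_1$ the demand $Ny_*-F(0)$. Join $s_1$ to a new state $s_2$ by $N$ parallel links with law $m_*$ and $c=w=1$. Split the flow equally among them. Each carries $y_*$ in the reference flow and some $y_{**}>y_*$ in the shifted flow, and $p_*(y_{**})>p_*(y_*)$. Join $s_2$ to $\partial$ by a road of cost $1+\ell$, where
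\[
\ell=\frac{\delta_{s_1}}{p_*(y_{**})-p_*(y_*)}>0 .
\]
Searching is optimal on the parallel links. The cost at $s_1$ is $V_{s_1}=2+p_*(y_*)\ell$ in the reference flow and $V_{s_1}+\delta_{s_1}$ in the shifted flow.

\emph{The remaining costs.} Work backward from $s_1$ along each route, setting
\[
c_e=1,\qquad w_e=V_{s'}-1,\qquad V_s=c_e+V_{s'}-(1-p^0_e).
\]
All these labels are at least $2$, so $w_e\ge0$. Increase the travel cost of the first link of the cheaper route until both routes give the same $V_{s_0}$. Finally, take $K$ larger than all labels of both flows.

In the reference flow, a success on a route link saves $V_{s'}-w_e=1$. Searching is therefore optimal, and this flow is an equilibrium with labels $V$. In the shifted flow with labels $V+\delta$, where $\delta_{s_2}=0$, a success saves $1+\delta_{s'}>0$. By \eqref{eq:recursion}, the link costs
\[
c_e+V_{s'}+\delta_{s'}-(1-p^\xi_e)(1+\delta_{s'})=V_s+\delta_s .
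\]
The shifted flow is thus an equilibrium as well. The two costs differ at $s_1$, a state visited in both equilibria. This contradicts (ii) and completes the proof. \qed

\section{Proof of Theorem~\ref{thm:algo}}\label{app:algo}

We first analyze Algorithm~\ref{alg} on any $\eta$-strict game, with arbitrary $|\mu|$.

\paragraph{Every iterate is a subsolution.}
Initially $x=0$, because $Q_e(0,\cdot)\ge1$, and so $g=\mu$. A label moves above $w_e$ only after $\theta_e$ has reached $1$, so consistency is preserved. An update of $\theta_e$ affects only $g_s$, and lowers it by at most $x_e\zeta/B\le\zeta$.

An update of $V_s$ changes each adjacent flow by at most $\zeta/|\setE|$. A link contributes $-x_e$ or $o_e$ to $g_s$, or $-M_e(\theta_ex_e)$ if it is a loop. Each of these terms is $1$-Lipschitz in $x_e$, so $g_s$ falls by at most $\zeta$. Flows from $s$ to other states weakly rise and flows from other states to $s$ weakly fall, so no other excess decreases. Hence $g\ge0$ throughout.

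\paragraph{Number of updates.}
All variables only increase. A label update is shortened only on reaching $K$ or some $w_e$. The number of updates is therefore at most
\begin{equation}\label{eq:count}
\frac{nK|\setE|}{\eta\zeta}+\frac{|\setE|B}{\zeta}+n+2|\setE| .
\end{equation}
With $B=K$ and the stated parameters, this gives both bounds in the theorem.

\paragraph{Exploitability.}
At termination, $g_s\le\zeta$ wherever $V_s<K$. By \eqref{eq:account},
\begin{equation}\label{eq:J}
J=\sum_s\mu_sV_s+\sum_sg_s(K-V_s)\le\sum_s\mu_sV_s+nK\zeta .
\end{equation}
Consistent labels satisfy \eqref{eq:bellman0} with ``$\le$'', so $V\le W$. In case (b), the exploitability is thus at most $nK\zeta=\varepsilon$.

In case (a), the original total cost is at most the modified one, so it obeys the upper bound in \eqref{eq:J}. Since $x_e\le K$ and $c_e\ge1$, we have $c_e(x_e)+\eta x_e\le(1+\eta K)c_e(x_e)$. All costs are nonnegative, so $V/(1+\eta K)$ satisfies the Bellman inequalities of the original game. Hence $V\le W+\eta K^2$, and the exploitability is at most $\eta K^2+nK\zeta=\varepsilon$.

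\paragraph{Selection of the best equilibrium.}
In case (b), let $(V^{\min},x^*,\theta^*)$ be a tight solution. Initially $V\le V^{\min}$. Suppose that an update at $s$ is the first to violate this. Then $V^{\min}_s<K$, so $g^*_s=0$. Stop the update when $V_s=V^{\min}_s$, which may be at its start. At this point $g_s>0$, because $g_s$ exceeded $\zeta$ and has fallen by at most $\zeta$.

The full update would have continued beyond $V^{\min}_s$. Every incoming link with $w_e\le V^{\min}_s$ thus has $\theta_e=1$, so $\theta_e\ge\theta^*_e$ on all incoming links. Monotonicity of $X_e$ gives $x_e\le x^*_e$ on incoming links and $x_e\ge x^*_e$ on outgoing links. Hence $g_s\le g^*_s=0$, a contradiction.

Therefore $V\le V^{\min}$. The best equilibrium has total cost $\sum_s\mu_sV^{\min}_s$, so \eqref{eq:J} gives the cost guarantee. As $\varepsilon\to0$, every limit point of the output triples is a solution with $V\le V^{\min}$. By Lemma~\ref{lem:closure}, $\hat V=V^{\min}$, and so $V_s=V^{\min}_s$ whenever $\mu_s>0$. \qed

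\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

Put $D=1/(1-\gamma)$, fix $0<\eta\le1/(8D)$, and let
\[
\Omega=[0,2K]^r\times\Big\{z\in\mathbb R^r_{\ge0}:\sum_jz_j\le D\Big\}.
\]
For $\omega=(v,z)\in\Omega$, define a single-trip game $\mathcal G(\omega)$ as follows.
\begin{itemize}
\item The demand is $\mu+\sum_jz_j\nu^j$, and the cost of quitting is $2K$.
\item Each original link $e=(s,s')$ has travel cost $c_e(x)+\eta x$ and terminal cost $w_e+\sum_j\gamma_{s'j}v_j$.
\item Each state has two new roads to $\partial$: an \emph{exit} with cost $K+\eta x$ and a \emph{leak} with cost $1+x/\eta$.
\end{itemize}
This game is $\eta$-strict and has $N=|\setE|+2n$ links, all with laws in $\setC_\kappa$. Its total demand is at most $2D$, so the flows of its subsolutions are at most $4KD$. Condition \eqref{eq:link} on the exits then gives $V\le3K/2$, which is below the cost of quitting.

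Call a consistent triple \emph{$\zeta$-accurate} if $V_s\ge1$ and $0\le g_s\le\zeta$ for all $s\in\setS$. Tight solutions are $0$-accurate, and Algorithm~\ref{alg} returns a $\zeta$-accurate triple. For any such triple define
\[
S_s=\sum_{e\in\In(s)}M_e(\theta_ex_e),\qquad A_j=\sum_s\nu^j_sV_s,\qquad Z_j=\sum_s\gamma_{sj}S_s,\qquad F=(A,Z).
\]
Thus $A$ and $Z$ are the realized continuation costs and return flows. Successes cannot exceed demand, so $\sum_jZ_j\le\gamma(1+D)\le D$ and $F\in\Omega$.

\paragraph{Step 1: stability.}
Let $(V,x,\theta)$ and $(\tilde V,\tilde x,\tilde\theta)$ be $\zeta$-accurate in $\mathcal G(\omega)$ and $\mathcal G(\tilde\omega)$, where $h=\|\omega-\tilde\omega\|_\infty\le1/2$. We show that
\begin{equation}\label{eq:stable}
\|F-\tilde F\|_\infty\le L(\zeta+h),\qquad L=(rN/\eta)^{O(1)} .
\end{equation}
Between the two games, each terminal cost differs by at most $h$ and each demand by at most $rh$.

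In $\mathcal G(\tilde\omega)$, form the consistent triple with labels $\overline V_s=V_s+h\le2K$ for $s\in\setS$, and with the largest admissible $\overline\theta$. The Lipschitz bounds on $X_e$ give $|\overline x_e-x_e|\le3h/\eta$. On a link with head in $\setS$, the head label minus the terminal cost has not decreased, so $\overline\theta_e\ge\theta_e$. Consequently
\[
\overline g_s\le\Delta:=\zeta+rh+6Nh/\eta\qquad\forall s\in\setS .
\]
Put $\delta=[\tilde V-\overline V]_+$. Lemma~\ref{lem:meet} provides a consistent triple with labels $\overline V+\delta$ whose excess is at least $\tilde g_s\ge0$ wherever $\delta_s>0$. Apply Proposition~\ref{prop:key} to the triples with labels $\overline V$ and $\overline V+\delta$. A leak with tail label $t\ge1$ carries flow $\eta(t-1)$, so its term is $T_e=\eta\,\delta_s\psi(\delta_s)$. Dropping the other terms gives
\[
\eta\sum_s\delta_s\psi(\delta_s)\le\Delta\sum_s\psi(\delta_s).
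\]
Comparing the largest term on the left with $n$ times the largest term on the right yields $\max_s\delta_s\le n\Delta/\eta$. By symmetry between the two games,
\[
\|V-\tilde V\|_\infty\le h+\frac{n\Delta}{\eta},\qquad\text{and hence}\qquad
\|x-\tilde x\|_\infty\le\frac{2\|V-\tilde V\|_\infty+h}{\eta}.
\]
Finally, \eqref{eq:excess} expresses $S_s$ through the demand, the link flows and $g_s$. Therefore $|S_s-\tilde S_s|\le rh+\zeta+2N\|x-\tilde x\|_\infty$, which proves \eqref{eq:stable}.

\paragraph{Step 2: grid search.}
By Theorem~\ref{thm:lattice} and \eqref{eq:stable} with $\zeta=0$, the tight solutions define a single-valued continuous map $F^*:\Omega\to\Omega$. Fix $0<\xi\le1/2$ and put $\zeta=\xi/(2L+1)$. By Brouwer's theorem, some $\omega^*\in\Omega$ satisfies $\omega^*_i=[F^*_i(\omega^*)-2\xi]_+$ in all $2r$ coordinates.

Run Algorithm~\ref{alg} with tolerance $\zeta$ at every point of $\Omega\cap\zeta\mathbb Z^{2r}$. Accept a point $\omega$ if its output satisfies
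\begin{equation}\label{eq:test}
F_i-3\xi\le\omega_i\le F_i\qquad\forall i .
\end{equation}
The point obtained by rounding $\omega^*$ down is accepted. Indeed, \eqref{eq:stable} gives $\|F-F^*(\omega^*)\|_\infty\le2L\zeta$ there, so
\[
\omega_i\ge F^*_i(\omega^*)-2\xi-\zeta\ge F_i-3\xi .
\]
Moreover, either $\omega_i=0\le F_i$, or $\omega_i\le F_i^*(\omega^*)-2\xi\le F_i$.

\paragraph{Step 3: exploitability.}
Take an accepted point and keep the flows on the original links. In the multi-trip game, the excess at $s$ is the sum of $g_s$, the exit flow, the leak flow, and $\sum_j(Z_j-z_j)\nu^j_s$. This is nonnegative by \eqref{eq:test}, so the flow is feasible.

Apply \eqref{eq:account} in $\mathcal G(\omega)$. The original travel and terminal costs, together with $K$ times the exit flows, sum to at most
\[
\sum_s\mu_sV_s+\sum_j(z_jA_j-Z_jv_j)\le\sum_s\mu_sV_s+\sum_jz_j(A_j-v_j)\le\sum_s\mu_sV_s+3\xi D .
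\]
The remaining mass that quits is at most $n\zeta+2nK\eta+3r\xi$.

Since $v\le A$, the labels $V$ satisfy the Bellman inequalities of the multi-trip MDP with travel costs $c_e(x_e)+\eta x_e$ and quitting cost $K+4\eta KD$. Each of these is at most $1+4\eta KD$ times the true cost. As in Appendix~\ref{app:algo}, it follows that $V\le W+4\eta K^2D$. The exploitability is therefore at most
\[
\eta K^2(4D+2n)+\xi(3D+3rK+nK).
\]
This is at most $\varepsilon$ for $\eta=\varepsilon/(K^2(8D+4n))$ and $\xi=\varepsilon/(6D+6rK+2nK)$.

With these choices, $1/\eta$ and $1/\zeta$ are polynomial in $r,n,|\setE|,K,D$ and $1/\varepsilon$. The grid has at most $(1+(2K+D)/\zeta)^{2r}$ points, and each needs polynomially many updates by \eqref{eq:count}. This gives the stated bound. \qed

\end{document}
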